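# The Independence Required by a Nearly Uniform Generator of SAT Witnesses

Claude

*Autonomous unpublished manuscript*

**Abstract.** UniWit, the SAT witness generator of Chakraborty, Meel and Vardi, lengthens a random hash function until it finds a cell with at most $p=\lceil 2n^{1/k}\rceil$ witnesses, and then samples from that cell. It was published with a proof that pairwise independent hashing makes it near-uniform. We show that this is false, and determine how much independence is needed. For all sufficiently large $p$, we find up to constant factors the least and greatest probability that a witness can receive, over all formulas and all $r$-wise independent families. Near-uniformity is guaranteed exactly when $r\ge4$. For $k\ge2$, a two-sided constant-factor guarantee holds exactly when $r\ge5$. For $5\le r\le p$, the worst-case relative error is $\Theta(r^{-1/2})$. Near-uniformity also fails for every pairwise independent family of XOR-based functions, including the one in the original implementation. For large $p$, enumerating one more cell restores the published guarantee.

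## 1 Introduction

Constrained-random verification needs test stimuli that are spread evenly over the solutions of a Boolean formula. Hashing-based generators obtain them by cutting the solution space into cells with a random hash function and enumerating one small cell with a SAT solver. Their cost depends heavily on the hash family. The exactly uniform generator of Bellare, Goldreich and Petrank [1] uses $n$-wise independent functions on formulas with $n$ variables. Chakraborty, Meel and Vardi [4] made the approach practical with UniWit, which uses pairwise independent XOR constraints.

UniWit needs no estimate of the number of witnesses. It lengthens the hash until it meets a small cell, and samples from that same cell. One random cell therefore decides both when to stop and what to return. This suggests a question: *how much independence makes it safe to sample from the cell that stopped the search?*

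Two lines of earlier work bear on it. The first proves guarantees for particular generators [1,4,5,6,8,9]. There the accepted answer for UniWit is that pairwise independence suffices [4], and its near-uniformity has been restated in later work [5,11]. The second finds the exact independence needed by other algorithms. The closest example is linear probing, where 5-wise independence is sufficient [12] and necessary [13]. We know of no such result for UniWit, and of no earlier report of an error in its analysis.

We answer the question for all sufficiently large values of the cell threshold $p$, called the pivot. In the worst case over formulas and families, pairwise independence allows a witness to receive an exponentially small fraction of its fair share. With 3-wise independence the fraction can be of order $1/p$. With 4-wise independence every witness gets a constant fraction, but some may get of order $n/p$ times their share. With 5-wise independence both sides are bounded by constants. Each of these estimates is tight.

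The families that establish tightness are artificial, but the failure also occurs for the families used in practice. We give a formula with 4096 variables on which UniWit, with the hash family and a parameter setting used in [4], violates its published bound. Finally, we show that a small change to the algorithm repairs it.

Section 2 fixes notation, and Section 3 reviews UniWit and locates the gap in its proof. Section 4 gives the tight bounds. Section 5 treats XOR-based families, Section 6 presents the repair, and Section 7 concludes.

## 2 Notation and Preliminaries

Let $F$ be a satisfiable CNF formula with $n$ variables, let $R\subseteq\{0,1\}^n$ be its set of witnesses, and let $N=|R|$. A generator outputs a witness or the failure symbol $\bot$. For $y\in R$, put
$$B(y)=N\Pr[\text{output }y],\qquad \rho(y)=N\Pr[\text{output }y\mid\text{output}\ne\bot].$$
The average of $\rho$ over $R$ is 1. The generator is *near-uniform* if $\rho$ is bounded below by a positive constant, for all formulas and witnesses.

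A *hash family* specifies, for each *level* $m$, a distribution on functions $h:\{0,1\}^n\to\{0,1\}^m$. It is *$r$-wise independent* if any $r$ distinct points receive independent uniform values at each level. Our constructions have rational probabilities, so each is a uniform choice from a finite multiset of functions.

A family is *affine* if its functions have the form $h(z)=Az+b$ over $\mathbb F_2$. In the following two examples $b$ is uniform.

- In $H_{xor}$, the matrix $A$ is uniform. This family is 3-wise independent [9].
- In the wrapped convolution family $H_{conv}$, we have $A_{ij}=a_{i+j-1}$ for uniform bits $a_1,\dots,a_{n+m-1}$. This family is pairwise independent [10], and it is the one implemented in [4].

At level $m$, write $M=2^m$, $\mu_m=N/M$ and $\nu_m=(N-1)/M$. The sets $R\cap h^{-1}(\alpha)$ are the *cells*. Let $X_m$ be the size of the cell of an independent uniform $\alpha$. Let $Y_m(y)$ be the number of *companions* of $y$, meaning the other witnesses in its cell.

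Under $r$-wise independence, $X_m$ has the first $r$ moments of $\mathrm{Bin}(N,1/M)$, and $Y_m(y)$ has the first $r-1$ moments of $\mathrm{Bin}(N-1,1/M)$. A binomial variable with variance $\sigma^2$ has fourth central moment at most $3\sigma^4+\sigma^2$.

The pivot is $p=\lceil2n^{1/k}\rceil$ for an integer $k\ge1$, so $p\le 2n$. Logarithms are to base 2. **Except in Lemmas 1 and 3 and Theorem 3, we assume that $p$ exceeds a sufficiently large absolute constant.** All implied constants are absolute.

## 3 Related Algorithms in Prior Work

In our notation, the algorithm of [4] is as follows. Enumerating a cell means asking the solver for at most $p+1$ of its elements.

```
Algorithm UniWit(F, k)
1: if N ≤ p, return a uniformly random witness
2: for m = 0, 1, ..., n − ⌊(log n)/k⌋
3:     draw a fresh h at level m and a uniform α in {0,1}^m
4:     enumerate the cell S = R ∩ h⁻¹(α)
5:     if 1 ≤ |S| ≤ p, go to line 7
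6: return ⊥
7: draw j uniformly from {1, ..., p}
8: if j ≤ |S|, return the j-th element of S; otherwise return ⊥
```

Line 1 is exactly uniform, so we assume $N>p$ from now on. At the last level, $\mu_m\le p/2$.

Theorem 3 of [4] asserts that $\rho(y)\ge1/8$ for every pairwise independent family, provided $n>2^k$. Its proof assumes for simplicity that $\log N-(\log n)/k$ is an integer. It then bounds the probability that the cell drawn at the level with $\mu_m=n^{1/k}$ is small and contains $y$.

The proof omits the probability that the loop *reaches* this level. One level earlier, the mean cell size is about $p$. It can happen that almost every cell there has exactly $p$ elements, while the cell of $y$ has $p+1$. The loop then nearly always stops without returning $y$.

The successor UniGen [5] uses an approximate count to choose a few levels, and tries them in increasing order with $H_{xor}$. It returns a uniform element of the first cell whose size lies between two thresholds. XORSample$'$ [9] and PAWS [8] instead fix the level before drawing the cell from which they sample. Delannoy and Meel [6] give an almost-uniform generator based on 3-wise independence. None of these works analyzes the stopping rule of UniWit.

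## 4 The Bias of UniWit: Bounds and Constructions

Define
$$s_m=\Pr[1\le X_m\le p],\qquad w_m=\prod_{j<m}(1-s_j),\qquad q_m(y)=\Pr[Y_m(y)<p].$$

**Lemma 1.** *We have*
$$B(y)=\sum_m \frac{\mu_m}{p}\,w_m\,q_m(y).$$
*The levels after any given level $m$ contribute at most $(1-s_m)\mu_m/p$ to this sum.*

*Proof.* Level $m$ is reached with probability $w_m$. It then returns $y$ if $\alpha=h(y)$, $Y_m(y)<p$, and $j$ selects $y$. This has probability $q_m(y)/(Mp)$. For the second claim, $w_j\le1-s_m$ for $j>m$, and $\sum_{j>m}\mu_j\le\mu_m$. ∎

Let the *critical level* $m^*$ be the first with $\mu_{m^*}\le3p/2$. Then $\mu_{m^*}>3p/4$, so level $m^*+1$ is within the range of the loop. Also,
$$\sum_{m<m^*}\frac1{\mu_m}\le\frac4{3p}.\tag{1}$$

**Lemma 2.** *For every pairwise independent family:*

1. *$\Pr[X_m\le p]\le9/\mu_m$ for $m<m^*$, and $w_{m^*}\ge1-12/p\ge8/9$.*
2. *The loop stops at level $m^*$ or $m^*+1$ with probability $1-O(1/p)$. UniWit succeeds with probability at least $1/3$, so $B\le\rho\le3B$.*
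3. *$B(y)\ge\gamma/12$, where $\gamma=q_{m^*}(y)+\Pr[X_{m^*}>p]$.*

*Proof.* For $m<m^*$ we have $\mu_m-p\ge\mu_m/3$. Chebyshev's inequality and (1) give part 1.

Chebyshev's inequality also shows that, with probability $1-O(1/p)$, both $X_{m^*}\ge0.35p$ and $0.35p\le X_{m^*+1}\le p$. This gives part 2.

By Markov's inequality, $q_{m^*+1}(y)\ge1/4$. The terms $m^*$ and $m^*+1$ of Lemma 1 therefore sum to at least
$$\tfrac89\left(\tfrac34q_{m^*}(y)+\tfrac3{32}(1-s_{m^*})\right)\ge\gamma/12.\qquad∎$$

In particular, the success probability claimed in [4] is correct for large $p$.

**Theorem 1.** *The infimum and supremum of $\rho(y)$, over all $r$-wise independent families, formulas with $n$ variables, and witnesses $y$, are as follows.*

| Independence | $\inf\rho$ | $\sup\rho$ |
|---|---|---|
| $r=2$ | $\Theta(p\,2^{-n})$ | $\Theta(2^{n/2}/p)$ |
| $r=3$ | $\Theta(1/p)$ | $\Theta(n/p)$ |
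| $r=4$ | $\Theta(1)$ | $\Theta(n/p)$ |
| $r\ge5$ | $\Theta(1)$ | $\Theta(1)$ |

*Proof.* By Lemma 2 we may work with $B$. We prove the guarantees first, and then give three constructions that match them. The constant entries need no construction, since $\rho$ averages to 1.

**Lower guarantees.** We bound $\gamma$ from below, dropping the subscript $m^*$.

For $r=2$, we have $\Pr[X>p]\ge(1-q(y))/M$. Hence $\gamma\ge1/M\ge\frac34p\,2^{-n}$.

For $r=3$, if $\nu\le p-\frac12$, Markov's inequality gives $q(y)\ge1/(2p)$. Otherwise $\delta=1+\nu-p$ lies in $[\frac12,p]$. Put $f(x)=(x-p)(6p-x)$. For every witness $z$,
$$\mathsf E f(1+Y(z))=5p\delta-\delta^2-\mathrm{Var}\,Y(z)\ge 2p-\tfrac32p=\tfrac p2 .$$
Consequently,
$$\mathsf E[Xf(X)]=\frac1M\sum_{z\in R}\mathsf Ef(1+Y(z))\ge\frac{3p^2}8.$$
The function $xf(x)$ is nonpositive on $[0,p]$ and at most $75p^3/2$ for $x>p$. Thus $\Pr[X>p]\ge1/(100p)$.

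For $r\ge4$, we use the fourth moment method [3]. If $m^*=0$, then $X=N>p$ and $\gamma=1$. Otherwise $\sigma^2=\mathrm{Var}\,X\ge\mu/2\ge1$, so $W=(X-\mu)/\sigma$ satisfies $\mathsf EW^4\le4$. Hölder's inequality gives $\mathsf E|W|\ge1/2$. By Cauchy–Schwarz,
$$\tfrac14\le\mathsf E\max(W,0)\le\tfrac18+\sqrt{\Pr[W>1/8]}.$$
If $p\le\mu+\sigma/8$, this gives $\Pr[X>p]\ge1/64$. Otherwise $p-\nu>\sigma/8$. Since $\mathrm{Var}\,Y(y)\le\sigma^2$, Cantelli's inequality then gives $q(y)\ge1/65$.

**Upper guarantees.** By Lemma 1,
$$B(y)\le3+\frac1p\sum_{m<m^*}\mu_mq_m(y).$$
Fix $m<m^*$.

For $r=2$, we have $q_m(y)/M\le\Pr[X_m\le p]\le9/\mu_m$. Hence $\mu_mq_m(y)\le\min(N/M,9M)$, and the sum is $O(\sqrt N)$.

For higher independence, note that $Y_m(y)<p$ requires $\nu_m-Y_m(y)\ge\mu_m/3$. The second and fourth moments give
$$q_m(y)\le\frac9{\mu_m}\quad(r\ge3),\qquad q_m(y)\le\frac{324}{\mu_m^2}\quad(r\ge5).\tag{2}$$
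So the levels before $m^*$ contribute at most $9n/p$ when $r\ge3$. By (1), they contribute $O(1/p^2)$ when $r\ge5$.

**Conventions for the constructions.** Points outside $R$ are hashed independently and uniformly. At levels that we do not mention, $h$ is fully random. Following Pătraşcu and Thorup [13], we mix symmetric strategies whose deviations from independence cancel. The third construction adapts their idea of treating the neighborhood of one key differently and compensating elsewhere.

For the first two constructions, let $m_0$ be largest with $p2^{m_0}<2^n$. Let $R$ consist of the first $N=p2^{m_0}+1$ strings, and fix $y\in R$. Then $m^*=m_0$ and $2^{m_0}\ge2^{n-1}/p$.

**Construction 1: a rare witness for $r=2$.** At each level $2\le m\le m_0$, give $y$ a uniformly random set of exactly $\nu_m$ companions. With probability $\theta$, put all remaining witnesses in one block. Otherwise split them uniformly into $M-1$ blocks of size $\nu_m$. Give all blocks, including that of $y$, distinct random labels.

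By symmetry of the labels, pairwise independence holds if every pair collides with probability $1/M$. This is true of pairs containing $y$. Any other pair collides with probability
$$\frac{\nu_m-1}{N-2}=\frac1M-\frac{1-1/M}{N-2}$$
in the split case, and with probability at least $1-2/M\ge1/M+1/4$ in the other case. Some $\theta\le4/(N-2)$ therefore makes the collision probability exactly $1/M$.

Now $q_m(y)=0$ at all these levels and at level 0, while $q_1(y)\le e^{-N/10}$. Also $1-s_{m_0}\le\theta+2^{-m_0}$. Lemma 1 gives $B(y)=O(p2^{-n})$.

**Construction 2: a rare witness for $r=3$.** We modify only level $m_0$. Choose $h(y)$ independently and uniformly. Draw $K\in\{1,2,4\}$, choose $M/K$ labels at random, and split $R\setminus\{y\}$ uniformly among them, with $Kp$ points each.

By symmetry, this is 3-wise independent if pairs and triples in $R\setminus\{y\}$ collide with probabilities $1/M$ and $1/M^2$. These conditions read
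$$\mathsf E[Kp-1]=p-\frac1M,\qquad \mathsf E[(Kp-1)(Kp-2)]=\Big(p-\frac1M\Big)\Big(p-\frac2M\Big).$$
With $a=1-1/M$, both are met by
$$\Pr[K=4]=\frac{a(2a-1)}{6p^2},\qquad \Pr[K=2]=\frac ap-3\Pr[K=4].$$
Thus $\Pr[K\ne1]\le1/p$. When $K=1$, the cell of $y$ has $p+1$ elements and every other cell has $p$. So $q_{m_0}(y)\le1/p$ and $1-s_{m_0}\le1/p+1/M$. The earlier levels are fully random and contribute $O(1/p^2)$ by (2). Hence $B(y)=O(1/p)$.

**Construction 3: a frequent witness for $r\in\{2,4\}$.** Let $R=\{0,1\}^n$ and fix $y$. We modify every level $m<m^*$ with $M\ge20\mu_m$.

Write $h(z)=(g(z),\xi_z)$. Here $g$ is a fully random map to $G=M/2$ *groups*, and the last bit $\xi_z$ is written as a sign. Given $g$, different groups choose their signs independently.

For a group, let $t$ be the number of its points other than $y$, and let $S$ be the sum of their signs. Let $e$ be the sum of $\xi_{z_1}\cdots\xi_{z_r}$ over ordered $r$-tuples of distinct such points. Then
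$$e=S^2-t\quad(r=2),\qquad e=S^4-(6t-8)S^2+3t^2-6t\quad(r=4).$$

*The group of $y$.* Take $\xi_y$ uniform and put $\xi_z=\xi_y\tau_z$, where $\tau$ is independent of $\xi_y$.

- For $r=2$, all $\tau_z$ equal one uniform sign. Then $0\le \mathsf Ee\le t^2$, and $y$ is alone in its cell with probability at least $1/2$.
- For $r=4$, assign vectors $v_z\in\mathbb F_2^{\lceil\log t\rceil}$ by a random injection. Put $\tau_z=(-1)^{\ell(v_z)}$ for a uniform affine function $\ell$. Then $\tau$ is 3-wise independent. The mean of $e$ counts ordered quadruples whose vectors sum to zero, so $0\le\mathsf Ee\le t^3$. The witness $y$ is alone in its cell if $\ell\equiv1$ or $t=0$, hence with probability at least $1/(4(t+1))$.

*Each other group.* With probability $1-\theta$, use independent signs, for which $\mathsf Ee=0$. With probability $\theta$, use the following law.

- For $r=2$, choose uniformly among the sign vectors with $|S|\le1$. Then $e\le1-t$.
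- For $r=4$ and $t<36$, use independent signs.
- For $r=4$ and $t\ge36$, take $u\equiv t\pmod 2$ with $u^2\le t<(u+2)^2$. Draw $|S|\in\{u,u+2\}$ so that $\mathsf ES^2=t$, and choose the signs uniformly given $|S|$. Products of one or three signs have mean zero by symmetry. Products of two have mean zero because $\mathsf ES^2=t$. Moreover,
$$\mathsf Ee\le(\sqrt t+2)^2t-3t^2+2t\le-t^2.$$

For $r=4$, this law therefore has $\mathsf Ee\le36^2-t^2$ for every $t$.

We now choose $\theta$. Fix $r$ points and condition on their groups. We need every nonempty product of their signs to have mean zero. This already holds unless the product involves all $r$ points, they lie in one group, and none is $y$. By symmetry, the mean in that remaining case is a positive multiple of
$$\Delta(\theta)=\mathsf E\sum_{\text{groups}}e.$$
The function $\Delta$ is affine, and $\Delta(0)\ge0$. In each group, $t$ is binomial with mean $\lambda=(N-1)/G\in[\mu_m,2\mu_m]$. This mean is large, and $G-1\ge4\lambda$. Hence
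$$\Delta(1)\le2\lambda^2-4\lambda(\lambda-1)<0\quad(r=2),$$
$$\Delta(1)\le2\lambda^3-4\lambda(\lambda^2-36^2)<0\quad(r=4).$$
So some $\theta\in[0,1]$ has $\Delta(\theta)=0$, and it makes $h$ exactly $r$-wise independent.

All modified levels have $w_m\ge8/9$. For $r=2$, the first of them has $\mu_m=\Theta(2^{n/2})$ and $q_m(y)\ge1/2$, so $B(y)=\Omega(2^{n/2}/p)$.

For $r=4$, Jensen's inequality gives $q_m(y)\ge1/(4(\lambda+1))\ge1/(12\mu_m)$ at each of the $n/2-O(\log n)$ modified levels. Thus $B(y)=\Omega(n/p)$. This family also serves for $r=3$. ∎

**Higher independence.** Beyond $r=5$ the error decreases slowly. The rate below is the known rate at which $r$-wise independent unbiased bits fool the majority function [2,7].

We use two standard estimates [14, Ch. V]. If $Z$ has characteristic function $\varphi$ and $T>0$, then Esseen's inequality states that
$$\sup_x|\Pr[Z\le x]-\Phi(x)|=O\Big(\frac1T+\int_{-T}^T\frac{|\varphi(t)-e^{-t^2/2}|}{|t|}\,dt\Big),$$
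where $\Phi$ is the standard normal distribution function. Next, if $\varphi_0$ is the characteristic function of a binomial variable of variance $\sigma^2$ after standardization, then
$$|\varphi_0(t)-e^{-t^2/2}|\le16|t|^3e^{-t^2/3}/\sigma\qquad\text{for }|t|\le\sigma/4.$$

**Theorem 2.** *For $5\le r\le p$, the supremum of $|\rho(y)-1|$ over $r$-wise independent families, formulas with $n$ variables, and witnesses is $\Theta(r^{-1/2})$.*

*Proof.* Since $\rho$ averages to 1 and the success probability is at least $1/3$, it suffices to estimate the largest difference $|B(y)-B(y')|$.

*Upper bound.* The levels before $m^*$ contribute $O(1/p^2)$. At levels after $m^*$, Chebyshev's inequality gives $q_m(y)=1-O(1/p)$. It remains to show that $q_{m^*}(y)$ is independent of $y$ up to $O(r^{-1/2})$. This is trivial if $m^*=0$.

Otherwise $Y_{m^*}(y)$ has variance $\sigma^2\ge p/4$. Let $Z$ be its standardization, with characteristic function $\varphi$. Let $u=\Theta(r)$ be the largest even integer at most $\min(r-1,p/4)$.

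The first $u$ moments of $Z$ are those of the standardized binomial. Since $u\le\sigma^2$, Bernstein's inequality bounds the $u$-th moment by $(Cu)^{u/2}$. Taylor's theorem then gives
$$|\varphi(t)-\varphi_0(t)|\le2\,(C'|t|/\sqrt u)^u.$$
Take $T=c\sqrt u$ with $c=\min(1/4,1/(2C'))$. The two estimates above give, uniformly in $x$,
$$\Pr[Z\le x]=\Phi(x)+O(1/T+1/\sigma+2^{-u})=\Phi(x)+O(r^{-1/2}).$$

*Lower bound.* Take $R$, $y$ and $m_0$ as in Construction 1, and modify only level $m_0$. Let $\pi=\mathrm{Bin}(N-1,1/M)$, which has mean $p$. Let $u=2J$ be the even member of $\{r+1,r+2\}$, and let $D=\lfloor\sqrt{p/r}\rfloor$. Define a signed measure by
$$\omega(p+dD+i)=\frac{(-1)^d}{2^uD}\binom u{J+d},\qquad |d|\le J,\quad 0\le i<D.$$
It has total absolute mass 1. As an average of $u$-th finite differences, it annihilates polynomials of degree at most $r$. Summing the alternating binomial coefficients gives
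$$\Big|\sum_{x<p}\omega(x)\Big|=2^{-u}\binom{u-1}{J-1}=\Theta(r^{-1/2}).$$

We claim that $|\omega|=O(\pi)$ pointwise. At a support point $x=p+dD+i$, we have $|x-p|\le0.6p$ and
$$\frac{(x-p)^2}p\le\frac{(|d|+1)^2}r\le\frac{2d^2}{u+1}+1.$$
In this range $\pi(x)$ is within a factor 2 of the Poisson probability with mean $p$, because $M\ge2^{n-1}/p$. Stirling's formula therefore gives $\pi(x)=\Omega(p^{-1/2}e^{-(x-p)^2/p})$. On the other hand,
$$2^{-u}\binom u{J+d}\le u^{-1/2}e^{-2d^2/(u+1)},\qquad D\sqrt u\ge\sqrt p/2.$$
The claim follows. So $\pi+\varepsilon\omega$ is a probability distribution for a small absolute rational $\varepsilon>0$.

Draw $Y$ from this distribution, and give $y$ a uniform set of $Y$ companions and a uniform label. Hash the remaining witnesses independently and uniformly to the other $M-1$ labels. Given $Y$, the probability of prescribed values on any $r$ points is a polynomial in $Y$ of degree at most $r$. For $\varepsilon=0$ the function is fully random, so it remains $r$-wise independent for our $\varepsilon$.

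The perturbation changes $q_{m_0}(y)$ by $\Theta(r^{-1/2})$. For $y'\ne y$, put $f(x)=\Pr[Y_{m_0}(y')<p\mid Y=x]$. Starting from $Y=0$, move $x\le2p$ random witnesses into the cell of $y$. This touches the cell of $y'$ with probability $O(p/M)$, so $f(x)=f(0)+O(p/M)$. Since $\sum\omega=0$, the perturbation changes $q_{m_0}(y')$ by only $O(p/M)$, which is negligible.

At all other levels $q_m(y)=q_m(y')$. Lemma 1 and $w_{m_0}\ge8/9$ now give $|B(y)-B(y')|=\Omega(r^{-1/2})$. ∎

## 5 Results for XOR-Based Hash Functions

Affine functions usually split affine subspaces into exactly equal parts. This produces the situation described in Section 3.

**Lemma 3.** *Let $h$ be drawn at level $m$ from a pairwise independent affine family, and let $V$ be an affine subspace. With probability at least $1-M/|V|$, every label is taken by exactly $|V|/M$ points of $V$.*

*Proof.* The conclusion holds if $h|_V$ is onto. Otherwise every fiber in $V$ has size 0 or at least $2|V|/M$. The size of a random fiber then differs from its mean $|V|/M$ by at least that mean. Apply Chebyshev's inequality. ∎

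We say that $h$ *balances* $V$ when the conclusion holds.

**Theorem 3.** *Suppose $p=2^t\ge8$ and $n\ge2t+2$. There is a formula with $n$ clauses and a witness $y$ such that, for every pairwise independent affine family,*
$$\rho(y)\le\frac{t+3}{p-4}.$$

*Proof.* Put $d=2t+1$, and take
$$F=(z_1\vee\dots\vee z_{d+1})\wedge\bigwedge_{i\le d}(\neg z_i\vee\neg z_{d+1})\wedge\bigwedge_{i>d+1}\neg z_i .$$
Let $V$ be the span of the first $d$ unit vectors, and let $y$ be the next unit vector. Then $R=(V\setminus\{0\})\cup\{y\}$ and $N=|V|=2p^2$.

At a level $m\le t$, balancing $V$ puts at least $2p-1$ witnesses in every cell. So $q_m(y)$ and $s_m$ are at most $1/\mu_m$. Level 0 contributes nothing to $B(y)$, and levels $1,\dots,t$ contribute at most $t/p$. Also $w_{t+1}\ge1-1/p$.

At level $t+1$ we have $M=2p$ and $\mu_{t+1}=p$. If $V$ is balanced, then $y$ has $p$ companions unless $h(y)=h(0)$, and every other cell has size $p$ or $p-1$. Hence $q_{t+1}(y)$ and $1-s_{t+1}$ are each at most $1/p+1/(2p)$. Lemma 1 gives $B(y)\le(t+3)/p$.

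The probability of success at level $t+1$ alone is at least $(1-\frac1p)^2(1-\frac3{2p})\ge1-\frac4p$. ∎

For $n=4096$ and $k=2$, we get $p=128$, $N=2^{15}$ and $\rho(y)<1/12$. This contradicts the published bound $1/8$, and the instance satisfies the integrality assumption made in its proof. For $H_{xor}$, Theorem 1 shows that Theorem 3 is tight up to a factor $O(\log p)$.

One might hope to escape by avoiding powers of two. The next result rules this out.

**Theorem 4.** *For every sufficiently large pivot $p$, there is a formula with $O(n^{6/5})$ clauses and a witness $y$ such that $\rho(y)=O(p^{-1/5}\log p)$ for every pairwise independent affine family.*

*Proof.* Let $L$ be the largest power of two with $L^5\le p$. Identify a subcube $V$ of size $L^6$ linearly with the plane $\mathbb F_{L^3}^{\,2}$, and put $y=0$. Remove from $V$ the nonzero points of $L$ distinct lines $V_1,\dots,V_L$ through the origin. The remaining set has indicator
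$$\mathbf 1_V-\sum_{i=1}^L\mathbf 1_{V_i}+L\,\mathbf 1_{\{y\}}.$$

Choose an integer $v\ge0$ so that $p'=L^5-L^3+Lv$ lies in $(p-L,p]$. Add $L^2v$ points outside $V$, arranged as disjoint subcubes according to the binary expansion of $L^2v$. These subcubes have distinct sizes, each at least $L^2$.

The resulting set $R$ has $N=L(p'+1)\le2Lp$ points. It fits in a subcube with at most $4Lp$ points, so $4Lp+n$ clauses define it.

Put $m_0=\log L$, and consider $m\le m_0$. By Lemma 3, $h$ balances $V$, all the lines and all the added subcubes, except with probability at most
$$M(L^{-6}+L\cdot L^{-3}+2L^{-2})\le4M/L^2.$$
When it does, the cell of $y$ has $Lp'/M+L>p$ elements, and every other cell has $Lp'/M$.

Thus each level $1\le m\le m_0$ contributes at most $8/L$ to $B(y)$. At level $m_0$ the other cells have size $p'$, so $1-s_{m_0}\le5/L$. Lemma 1 gives $B(y)\le(8\log L+10)/L$, and Lemma 2 completes the proof. ∎

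**A consequence for UniGen.** Theorem 1 of [5] asserts that, for every tolerance $\varepsilon>1.71$, UniGen returns each witness with probability at least $1/((1+\varepsilon)(N-1))$. As $\varepsilon\downarrow1.71$, its thresholds on the cell size satisfy $hi\to\infty$ and $hi/lo\to1$.

Use the preceding formula with $p=\lfloor hi\rfloor$. Whatever the approximate counter returns, $y$ is output with probability at most
$$\sum_m 2^{-m}\Pr[lo\le Y_m(y)+1\le hi]\,/\,lo .$$
The levels $m\le m_0$ contribute $O(p^{-1/5}\log p)/N$, as above. Later levels have $\nu_m\le(p+1)/2$, and contribute $O(1/(pN))$ by Chebyshev's inequality. So the assertion, as stated, fails for $\varepsilon$ close enough to $1.71$. This says nothing about the value $\varepsilon=6$ used in the experiments of [5], or about later versions of UniGen.

The standard families also over-sample some witnesses.

**Theorem 5.** *For $H_{xor}$ and for $H_{conv}$, the formula $\bigwedge_{i<n}(\neg z_i\vee\neg z_n)$ has a witness with $\rho(y)=\Omega(n/p)$.*

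*Proof.* Let $y$ be the $n$-th unit vector, the only witness with $z_n=1$. It is alone in its cell whenever it belongs to the row space of $A$. We show that this has probability at least $M2^{-n}/4$ for $2\le m\le n$.

For $H_{xor}$, the $M-1$ nontrivial combinations of rows are uniform and pairwise independent. Inclusion–exclusion gives probability at least $(M-1)2^{-n}/2$.

For $H_{conv}$, consider reduced fractions $g/f$ over $\mathbb F_2[x]$ with $\deg g<\deg f=m-1$. There are $2^{2m-3}$ of them, as one sees by sorting all $4^{m-1}$ pairs by their greatest common divisor. The expansions of two such fractions in powers of $x^{-1}$ differ within the first $2m-2$ coefficients.

For each fraction, let $a_1,\dots,a_{n+m-2}$ be its first coefficients, and let $a_{n+m-1}$ be the complement of the next one. The combination of rows specified by the coefficients of $f$ is then $(0,\dots,0,1)$. Different fractions give different seeds, so the probability is at least $2^{2m-3}/2^{n+m-1}=M2^{-n}/4$.

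Since $N>2^{n-1}$, we get $\mu_mq_m(y)\ge1/8$. There are $n-O(\log n)$ levels with $2\le m<m^*$, each with $w_m\ge8/9$. Apply Lemma 1. ∎

## 6 A Repaired Algorithm: Design and Analysis

The remedy is to use the loop only to choose a level. Separating this choice from the sampling is not new [8,9]. Here it costs one more enumeration.

```
Algorithm UniWit⁺(F, k)
1: run lines 1–6 of UniWit; if the loop accepts a cell at level m, discard it
2: draw fresh h and α at level m + 1, and enumerate the new cell S
3: if |S| > p, return ⊥; otherwise run lines 7–8 of UniWit
```

**Theorem 6.** *With any pairwise independent family, UniWit$^+$ returns each witness with probability at least $1/(8N)$, and $\rho(y)=O(n/p)$. With any 3-wise independent family, $\rho(y)=1\pm O(1/p)$.*

*Proof.* As in Lemma 1,
$$B(y)=\sum_m w_ms_m\,\frac{\mu_{m+1}}p\,q_{m+1}(y).$$
The weights $w_ms_m$ at levels $m^*$ and $m^*+1$ sum to $1-O(1/p)$. At these levels $x=\mu_{m+1}/p$ lies in $(3/16,3/4]$. Markov's inequality gives
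$$x\,q_{m+1}(y)\ge x(1-x)\ge39/256.$$
So $B(y)\ge1/8$, and the success probability is at least $1/8$.

The terms with $m\ge m^*$ total at most $3/4$. By Lemma 2, a term with $m<m^*$ is at most $9q_{m+1}(y)/(2p)$. This proves $\rho(y)=O(n/p)$.

Under 3-wise independence, (1) and (2) show that the terms with $m<m^*$ total $O(1/p)$. For $m\ge m^*$, Chebyshev's inequality gives $q_{m+1}(y)=1-O(1/p)$. Thus $B(y)$ is independent of $y$ up to $O(1/p)$. ∎

By Theorem 2, the original stopping rule cannot guarantee error $O(1/p)$ even with $p$-wise independence.

**Leapfrogging.** The repair also justifies a form of the leapfrogging heuristic of [4]: run the loop once, and reuse level $m+1$ for all later samples. With probability $1-O(1/p)$, the loop stops at $m^*$ or $m^*+1$. Given such an $m$, later attempts are independent and satisfy $x(1-x)\le B(y)\le x$ with $x\le3/4$. Hence $1/4\le\rho(y)\le4$ under pairwise independence, at the cost of one enumeration per attempt.

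## 7 Concluding Remarks

For large pivots, UniWit needs 4-wise independence to guarantee near-uniformity, and 5-wise independence to guarantee constant two-sided bounds when $k\ge2$. These are worst-case statements about individual witnesses, and they are consistent with the good average behavior reported in [4].

We have not determined the exact worst case of $H_{conv}$. Section 5 shows that it can be polynomially biased in both directions, while Theorem 1 gives only exponential bounds for it. For $H_{xor}$ and pivots that are not powers of two, the least value of $\rho$ lies between $\Omega(1/p)$ and $O(p^{-1/5}\log p)$. Its dependence on the binary expansion of $p$ remains open.
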